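# Which Feedforward Networks Are Free of Local Minima on Linearly Separable Patterns?

Claude

*Autonomous unpublished manuscript*

**Abstract—Gori and Tesi proved that the backpropagation cost has no suboptimal local minima on linearly separable patterns if the network has one hidden layer and each output has its own hidden neurons. This paper replaces their hypotheses by a necessary and sufficient condition on an arbitrary acyclic connection graph. For logistic or tanh neurons and at least two inputs, the cost can be lowered continuously toward zero, from all initial weights and on all linearly separable training sets, exactly when the following holds: for every nonempty set of outputs, some neuron that reads all the inputs has precisely one path into that set. The condition is easy to test and allows any depth and shared hidden neurons. Every network that violates it has a bad valley on an open set of separable training sets.**

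**Index Terms—Backpropagation, connection graph, error surface, linear separability, local minima.**

## I. Introduction

BACKPROPAGATION (BP) trains a network by descent on a nonconvex cost, so it matters which networks and data leave the cost free of traps. Size alone is no guarantee, since suboptimal local minima occur in very wide networks [2], [12]. Bad valleys can be excluded by a hidden layer, or a set of skip connections, about as large as the training set [9], [11].

Gori and Tesi [5, Theorem 2] gave a guarantee that does not depend on the number of patterns. They assumed linearly separable classes, exclusive output coding, and one hidden layer divided into a separate group for each output. Networks without hidden neurons had been treated in [14]. Related one-hidden-layer results hold for threshold costs [3] and for leaky rectifiers [7]. Liang *et al.* [8, Theorem 2] allowed an arbitrary network to be added in parallel to a one-hidden-layer network with a single output. Both [7] and [8] also show that particular extensions fail. Nguyen and Hein [10] considered deep layered networks under rank conditions on the weights, a result we return to in Section V. As far as we know, no earlier work determines the architectures for which the guarantee holds.

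This paper determines them. The answer is a condition on the paths of the connection graph. Its sufficiency extends the theorem of [5], and the architecture of [8], to networks of any depth with shared hidden neurons and any output coding. The conclusion is also stronger: from any weights there is a path to zero cost along which no single pattern's error increases. The harder half is necessity, which requires a trap to be constructed in every graph that violates the condition. We also show that no architecture admits such a guarantee for a curved class boundary.

Section II fixes the notation. Section III states the results, whose proofs are collected in the Appendix. Section IV gives examples, Section V discusses the scope of the results, and Section VI concludes.

## II. Learning in Feedforward Networks

A learning problem consists of a network, a learning environment, and a cost.

- *Network* $\mathcal N$. This is a finite directed acyclic graph whose sources are $d\ge2$ *inputs*. The other nodes are *neurons*. The $C$ neurons without children are the *outputs*, and the rest are *hidden*. Neuron $j$ has activation
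$$a_j=b_j+\sum_{k\to j}w_{jk}h_k,$$
where $h_k=x_k$ for an input and $h_k=f(a_k)$ for a hidden neuron. The vector $\theta$ collects all weights and biases, and $F_c(x;\theta)$ is the activation of output $c$. The function $f$ is bounded and real analytic, with $f'>0$ and
$$\lim_{a\to\pm\infty}\frac{f''(a)}{f'(a)}=\mp\kappa_\pm,\qquad 0<\kappa_\pm<\infty. \tag{1}$$
Every analytic squashing function admitted in [5] qualifies, including the logistic function and tanh. A constant added to $f$ can be absorbed in the biases, so we take $f(0)=0$.

- *Learning environment.* This is a list of $T\ge1$ patterns $x(t)\in\mathbb R^d$ with targets $y_c(t)\in\{+1,-1\}$. It is *separable* if for each output $c$ there is an affine function $A_c$ with $y_c(t)A_c(x(t))>0$ for all $t$. The coding is *exclusive* if each pattern has exactly one positive target. We do not assume this unless it is stated.

- *Cost.* For an output $c$ and a set $S$ of outputs, put
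$$E_c(\theta)=\sum_{t=1}^T\ell_{y_c(t)}\big(F_c(x(t);\theta)\big),\qquad E_S=\sum_{c\in S}E_c. \tag{2}$$
The cost $E$ is the sum over all outputs. The functions $\ell_\pm\ge0$ are $C^1$, with $\ell_y(0)>0$, with $y\ell_y'(a)<0$ whenever $\ell_y(a)>0$, and with $\ell_y(a)\to0$ as $ya\to+\infty$. We also require an open interval $J$ on which both are positive and $C^2$, and on which
$$P=\frac{\ell_-'}{\ell_-'-\ell_+'}\in(0,1) \tag{3}$$
has a positive derivative.

The cost is *asymptotic* if $\ell_\pm$ never vanish. Cross-entropy is an example. So is the quadratic cost of [5], where $f$ has range $(\underline d,\bar d)$, $\ell_+=(\bar d-f)^2/2$, $\ell_-=(f-\underline d)^2/2$, and $P=(f-\underline d)/(\bar d-\underline d)$. The cost is a *threshold cost* if both $\ell_y$ vanish for large $ya$. The squared hinge and the threshold least-squares cost of [14] are examples.

A *bad valley* is a connected component of a set $\{\theta:E(\theta)<\eta\}$ on which $\inf E>0$. For an environment that the network can learn, this is the notion used in [9], [11]. It includes traps that extend to infinite weights.

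## III. The Exact Condition for Optimal Learning

Call a neuron *complete* if all $d$ inputs are among its parents. Call a nonempty set $S$ of outputs *blocked* if no complete neuron has exactly one directed path ending in $S$. An output counts as a path of length zero to itself.

**Unique path (UP) condition:** no set of outputs is blocked.

The condition can be tested in $C$ rounds. Start with the set $S_1$ of all outputs. In round $k$, find a complete neuron with exactly one path $\Pi_k$ into $S_k$, let $c_k$ be the end of that path, and put $S_{k+1}=S_k\setminus\{c_k\}$. If a round fails, $S_k$ is blocked. If all succeed, UP holds: given $S$, take the least $k$ with $c_k\in S$ and use $\Pi_k$. Each round needs one backward pass through the graph. The procedure resembles peeling in erasure decoding, with blocked sets in the role of stopping sets [1].

**Theorem 1:** For every network and cost as in Section II, the following are equivalent.

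1) The network satisfies UP.
2) For every separable environment and every initial weight vector, there is a continuous path $\theta(s)$, $0\le s<\infty$, starting there, along which each term of (2) is nonincreasing and $E\to0$.
3) No separable environment has a bad valley.

For a threshold cost, they are also equivalent to:

4) For every separable environment, every local minimum has $E=0$.

For an asymptotic cost, $E$ is free of local minima for all separable environments if and only if the set of all outputs is not blocked. In particular, this holds under UP.

In the networks of [5, Theorem 2], every hidden neuron is complete and has a single path to the outputs, so UP holds. The sufficiency statements use only that $f$ is bounded and $C^1$ with $f'>0$, and they hold for $d=1$ as well. They therefore contain that theorem, understood as in [5] as a statement about the error surface.

The next theorem describes what happens when UP fails. Let $\mathcal N_S$ consist of the inputs and the neurons that have a path into $S$. The cost $E_S$ depends only on the weights of $\mathcal N_S$.

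**Theorem 2:** Let $S$ be blocked. There is a separable environment for which $E_S$, as a function of the weights of $\mathcal N_S$, has a local minimum with positive value and positive definite Hessian. Moreover:

1) These properties persist under all small perturbations of the patterns.
2) At this minimum, each output in $S$ can be made constant over the patterns to within any prescribed tolerance.
3) The environment has $\inf E=0$ if every output in $S$ descends from a complete neuron. The same holds if $S=\{c\}$ and every input has a path to $c$.

When the outputs have separate subnetworks, as in [5], restricting to exclusive coding does not change the answer.

**Corollary 1:** Suppose that $C\ge2$ and that no hidden neuron has paths to two different outputs. Then statements 1)–3) of Theorem 1 remain equivalent when only exclusively coded environments with $C$ nonempty classes are admitted.

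Finally, consider the hypothesis on the data. By an *arc* we mean a real analytic map from an open interval to $\mathbb R^d$ with no constant coordinate.

**Theorem 3:** Let $X_+$ and $X_-$ be disjoint open subsets of $\mathbb R^d$. Suppose their common boundary contains finitely many arcs that do not all lie in one hyperplane. Then every network with one output has an environment, with patterns of target $\pm1$ in $X_\pm$, for which $E$ has a local minimum with positive value and positive definite Hessian.

A common boundary containing a piece of a sphere is an example. If the network can itself separate $X_+$ from $X_-$, then $\inf E=0$ and the minimum is suboptimal.

## IV. Some Examples

*Example 1 (fully connected layers).* Let the hidden layers have sizes $n_1,\dots,n_m$, with $m\ge1$. The complete neurons form the first layer, and each has $|S|\,n_2\cdots n_m$ paths into $S$. Hence UP holds exactly when $C=1$ and $n_2=\dots=n_m=1$. In all other cases, Theorem 2 gives a suboptimal local minimum.

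*Example 2 (triangular networks).* Take a fully connected network of any depth with more than $C$ neurons in each hidden layer. In each hidden layer, and for $k=1,\dots,C$, delete the connections from neuron $k$ to the neurons of index greater than $k$ in the next layer. Indices cannot increase along a path that starts at neuron $k\le C$ of the first layer. That neuron therefore has exactly one path into the outputs $\{k,\dots,C\}$, and UP holds. All hidden neurons of index greater than $C$ remain shared by all outputs.

With one hidden layer, this removes $C(C-1)/2$ connections, whatever the width. No smaller number suffices, because the first neurons of the paths $\Pi_k$ are distinct and the $k$th must be disconnected from $C-k$ outputs. The hypotheses of [5] require $n_1(C-1)$ deletions. Table I compares the two counts for networks listed in [5].

**TABLE I. Hidden-to-output connections that must be deleted**

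| Architecture | Hypotheses of [5] | UP |
|---|---|---|
| 1118-200-50 | 9800 | 1225 |
| 203-80-26 | 2000 | 325 |
| 400-20-10 | 180 | 45 |

*Example 3 (shortcuts).* Take a fully connected network with one output and at least two hidden layers, each of size at least two. Connecting all the inputs to one neuron of the last hidden layer establishes UP. If even one of these $d$ connections is omitted, UP fails. It also fails if the inputs are connected to every neuron of every hidden layer except the last.

## V. Discussion

Like those of [5], our results concern the error surface. The path in Theorem 1 need not be a gradient trajectory, and we do not claim that BP converges from every starting point under UP. The negative results do apply directly to batch BP. When the set of all outputs is blocked, the minimum of Theorem 2 attracts an open set of initial weights for all small learning rates.

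The weights $\theta^*$ in the proof of Theorem 2 can be chosen generically within an open set. In Example 1, the weight matrices after the first can therefore have full rank at the minimum. Thus separable inputs and full rank do not by themselves make a stationary point optimal. As we read it, [10, Theorem 5.3] asserts this implication, and so it needs a further hypothesis.

The necessity of UP is a worst-case statement. Our environments have small margins, and we give no bound on their size. For a blocked set of several outputs they use nested targets rather than exclusive ones. If one insists on exclusive coding and also lets outputs share hidden neurons, UP remains sufficient, but we have not shown it to be necessary. Networks with tied weights are not covered.

## VI. Conclusions

The guarantee of Gori and Tesi extends to every feedforward network satisfying the unique path condition, regardless of depth and of the sharing of hidden neurons. With unrestricted output coding, it extends to no other network. Whether an architecture can trap descent on linearly separable patterns is therefore decided by counting paths in its graph.

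## Appendix

Lemmas 1 and 2 prove sufficiency. Lemma 1 carries the sign argument of [5], [14] along a path. Lemma 2 builds the descent path, using a rescaling of the outputs similar to that of [13].

For necessity, we first put patterns with mixed targets on a hyperplane. By Lemmas 3 and 4, they fix all weights except the response of each complete neuron in the normal direction. Lemmas 5 and 6 show that, for a blocked set, a few patterns displaced from the hyperplane fix those weights too. A last perturbation separates the classes. The general method of choosing data to fit first- and second-order conditions at given weights also appears in [2]. Lemma 4 is related to the nonsingularity and identifiability results of [4], [6], [15]; we prove the version needed here.

### A. Sufficiency

Suppose that $u_1\to\dots\to u_p=c$ is the only path from a complete neuron $u_1$ into $S$. Let $w_i$ be the weight of $u_i\to u_{i+1}$. Each $u_i$ has only one path into $S$, so the weights entering $u_i$ affect $E_S$ only along this path. Since $u_1$ is complete, any multiple of $A_c(x)$ can be added to $a_{u_1}$ by changing its input weights and bias.

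**Lemma 1:** In this situation, for a separable environment, every local minimum of $E_S$ has $E_c=0$.

*Proof:* The derivative of $E_S$ with respect to the activation of $u_i$ on pattern $t$ is
$$\delta_i(t)=\ell'_{y_c(t)}(a_c(t))\prod_{j=i}^{p-1}w_jf'(a_{u_j}(t)).$$
Suppose $E_c>0$. The numbers $\ell'_{y_c(t)}(a_c(t))A_c(x(t))$ are nonpositive, and at least one is negative. If all $w_j\neq0$, then $\sum_t\delta_1(t)A_c(x(t))\ne0$. This sum is a directional derivative of $E_S$, a contradiction.

Otherwise let $i$ be the largest index with $w_i=0$. While $w_i=0$, neither $E_S$ nor $\delta_{i+1}$ depends on the weights entering $u_1,\dots,u_i$. Small changes of those weights therefore lead to other local minima. Use such a change to make $w_1,\dots,w_{i-1}$ nonzero, and then add $sA_c$ to $a_{u_1}$. For all small $s$,
$$0=\frac{\partial E_S}{\partial w_i}=\sum_t\delta_{i+1}(t)h_{u_i}(t).$$
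Differentiating in $s$ gives
$$0=\sum_t\delta_{i+1}(t)A_c(x(t))f'(a_{u_i}(t))\prod_{j<i}w_jf'(a_{u_j}(t)).$$
The nonzero terms have the same sign, and there is at least one. This is again a contradiction. □

**Lemma 2:** UP implies statement 2) of Theorem 1.

*Proof:* Take $\Pi_k$, $c_k$, and $S_k$ from Section III. A neuron on $\Pi_k$ has no path to $c_{k+1},\dots,c_C$. In particular, the paths $\Pi_k$ are disjoint. Call $y_c(t)a_c(t)$ a *margin* of output $c$. We treat the paths in order, changing in stage $k$ only the weights and biases entering neurons of $\Pi_k$.

Write $\Pi_k=(u_1,\dots,u_p)$ and $y(t)=y_{c_k}(t)$. Choose signs $\sigma_i$ with $\sigma_p=1$ and $\sigma_i\sigma_{i+1}w_i\ge0$, and put $q_i(t)=\sigma_iy(t)a_{u_i}(t)$. An increase of $q_i(t)$ cannot decrease $q_{i+1}(t),\dots,q_p(t)$.

First add $s\sigma_1A_{c_k}$ to $a_{u_1}$, which increases every $q_1(t)$. Increase $s$ until $q_1(t)\ge1$ would hold for all $t$, whatever values in the range of $f$ the hidden parents of $u_1$ took. This is possible because $f$ is bounded.

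Next, for $i=2,\dots,p$ in turn, add $s\sigma_{i-1}\sigma_i$ to $w_{i-1}$. Whenever $q_{i-1}(t)\ge1$, this raises $q_i(t)$ by at least $s\min\{f(1),-f(-1)\}$. Increase $s$ until $q_{i-1}(t)\ge1$ forces $q_i(t)\ge1$ for all $t$, whatever the values of the other hidden parents of $u_i$.

The stages together form a finite polygonal path, which we extend by a constant to $[0,\infty)$. The margins of $c_k$ are constant before stage $k$ and nondecreasing during it. They are at least $1$ from the end $s_k$ of that stage onward. All margins have a common Lipschitz constant $\Lambda>0$ along the path.

For $s\ge s_k$, multiply the weights and bias of $c_k$ by $e^{\Lambda(s-s_k)}$. No other neuron is affected. Every margin is now nondecreasing and tends to infinity. □

### B. Weights Determined by Patterns on an Arc

**Lemma 3:** Let $V$ be a finite-dimensional space of real analytic functions on an open interval. Let $a$ be analytic there, with $a(s_0)=0\ne a'(s_0)$. For all large $K$, the identity
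$$p+\lambda f(Ka)+qf'(Ka)\equiv0,\qquad p,q\in V,\ \lambda\in\mathbb R, \tag{4}$$
implies $p=q=0$ and $\lambda=0$.

*Proof:* Fix a norm on $V$. Choose a small $r>0$ so that $a$ has opposite constant signs on the two halves of $I_0=\{r\le|s-s_0|\le2r\}$. On $I_0$, the function $f(Ka)$ converges uniformly to a function $\chi$ with different constant values on the two halves. By analyticity, $\sup_{I_0}|p+\lambda\chi|$ is a norm on the pairs $(p,\lambda)$. By (1), $f'(Ka)=O(e^{-\eta K})$ on $I_0$ for some $\eta>0$. Hence (4) gives
$$\|p\|+|\lambda|=O(e^{-\eta K})\|q\|.$$
On $|s-s_0|\le1/K$, the factor $f'(Ka)$ is bounded below independently of $K$. A second use of (4) gives
$$\sup_{|s-s_0|\le1/K}|q(s)|=O(e^{-\eta K})\|q\|. \tag{5}$$

Since $V$ is finite-dimensional and its members are analytic, there is an $N$ such that the Taylor polynomial of degree $N$ at $s_0$ determines each member. The supremum of this polynomial on $|s-s_0|\le1/K$ is at least a positive constant times $K^{-N}\|q\|$. The remainder is $O(K^{-N-1})\|q\|$. For large $K$, this contradicts (5) unless $q=0$. Then $p=0$ and $\lambda=0$. □

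For an arc $\gamma$, let $Z_\gamma$ be the space of increments $\delta\theta$ with two properties. The weights of connections leaving hidden neurons are unchanged, and for every neuron $j$ the affine function
$$\delta b_j+\sum_{\text{inputs }i\to j}\delta w_{ji}x_i$$
vanishes on $\gamma$. Such increments change no activation on $\gamma$. Call $\theta$ *regular for $\gamma$* if $Z_\gamma$ is the entire space orthogonal to all the gradients $\nabla_\theta F_c(\gamma(s);\theta)$.

**Lemma 4:** For every arc, the regular weights form an open dense set.

*Proof:* Regularity means that these gradients attain the largest possible rank, $\operatorname{codim}Z_\gamma$. It is expressed by the nonvanishing of some minor, and the minors are analytic in $\theta$. It thus suffices to find one regular point.

We use induction on the number of hidden neurons, allowing outputs without parents in this proof. With no hidden neurons, every point is regular. Otherwise choose a hidden neuron $j$ all of whose children are outputs. Delete its outgoing connections and declare it an output. Denote the weights and outputs of this smaller network by $\tilde\theta$ and $\tilde F$.

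The function $a(s)=\tilde F_j(\gamma(s);\tilde\theta)$ is nonconstant for some $\tilde\theta$: put weight $1$ along one path from an input to $j$ and $0$ elsewhere. By analyticity, it is nonconstant on an open dense set of weights. By induction, we can choose a regular $\tilde\theta$ in that set. Adjusting the bias of $j$, which changes no gradient, we arrange that $a(s_0)=0\neq a'(s_0)$ for some $s_0$. Let $V$ be spanned by the components of all the gradients of the smaller network along $\gamma$.

In the original network, give $j$ the incoming weights and bias of $\tilde\theta$ multiplied by $K$, and outgoing weights $v_c$. For a child $c$ of $j$ we have $F_c=\tilde F_c+v_cf(K\tilde F_j)$. At $v_c=1$, its first variation along $\gamma$ is
$$\delta F_c=\delta\tilde F_c+\delta v_c\,f(Ka)+K\,\delta\tilde F_j\,f'(Ka).$$
For the other outputs, $\delta F_c=\delta\tilde F_c$.

Take $K$ large and suppose that all $\delta F_c$ vanish on $\gamma$. By Lemma 3, all $\delta v_c$, all $\delta\tilde F_c$, and $\delta\tilde F_j$ vanish. Regularity of $\tilde\theta$ now gives $\delta\theta\in Z_\gamma$. □

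### C. Necessity

In Lemmas 5 and 6, the set $\{1,\dots,C\}$ of all outputs is blocked. Thus every member of the set $U$ of complete neurons has at least two paths to the outputs. If $U$ is empty, the assertions about $\mathbb R^U$ below are void.

Put $A(x)=x_1+\dots+x_d$ and $H=\{A=0\}$. Fix disjoint open intervals $J_1>J_2>\dots>J_C$ in $J$, as short as desired, and points $o_c\in J_c$. For $y=\pm$ and $\beta\in\mathbb R^U$, let
$$\Psi_y(x;\theta,\beta)=\sum_c\ell_y(F_c),$$
where the outputs are computed after adding $\beta_u$ to the bias of each $u\in U$. The symbols $\nabla\Psi_y$ and $\nabla^2\Psi_y$ denote derivatives in $\beta$ at $\beta=0$.

**Lemma 5:** There is a $\theta^0$ with $F_c(x;\theta^0)\in J_c$ for all $x$ and $c$, at which the following hold.

1) For each nonzero $\alpha\in\mathbb R^U$, some $(z,y)\in H\times\{\pm\}$ has $y\,\alpha\cdot\nabla\Psi_y(z)>0$.
2) For each nonzero positive semidefinite matrix $Q$, some $(z,y)\in H\times\{\pm\}$ has $\operatorname{tr}(Q\nabla^2\Psi_y(z))>0$.

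*Proof:* *Step 1: Selecting connections.* Call a neuron *simple* if it has exactly one path to the outputs, and *multiple* otherwise. A simple hidden neuron has exactly one child, which is simple. Call a multiple neuron a *fork* if all its children are simple; it then has at least two children.

For each multiple neuron that is not a fork, select one multiple child. Following these selections from $u\in U$ gives a *chain* that starts at $u$ and ends at a fork $b(u)$, possibly $u$ itself. Let $B$ be the set of these forks. For each $b\in B$, select two distinct children $j(b)$ and $j'(b)$.

Give weight $1$ to the connections along the chains and to the connection leaving each simple hidden neuron. Give the chain neurons zero bias. Fix a unit vector $e\in H$, and give $u\in U$ the input weights $\omega_ue$, where the $\omega_u$ are distinct powers of $2$. The two selected weights leaving each $b\in B$, and the biases of the simple neurons, are chosen below. All remaining parameters are zero.

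On the line $x=se$, each chain neuron is a strictly increasing function of $s$, by induction along the chains. Hence each $h_b$, $b\in B$, has limits $h_b^-<h_b^+$ as $s\to-\infty$ and $s\to+\infty$.

Choose $a^*$ with $f''(a^*)\ne0$. Whatever the fork weights, set the biases of the simple neurons so that
$$a_j=a_j^0+\sum_{k\to j,\ k\text{ simple}}\big(f(a_k)-f(a^*)\big)+\sum_{b\to j,\ b\in B}w_{jb}(h_b-h_b^-). \tag{6}$$
Here $a_j^0=a^*$ for hidden $j$, and $a_c^0=o_c$ for an output. Then $\Psi_y=\psi_y(h)$ is a function of $h=(h_b)_{b\in B}$. If the fork weights are small, $F_c\in J_c$ for all $h$ in the closed cube $[\inf f,\sup f]^B$, and $\psi_y$ is $C^2$ there. Put
$$D_b^+=\frac{\partial\psi_+}{\partial h_b}(h^+),\qquad D_b^-=\frac{\partial\psi_-}{\partial h_b}(h^-).$$

*Step 2: Small fork weights can be chosen so that*
$$D_b^+D_b^->0\quad\text{for every }b\in B. \tag{7}$$
For a simple neuron $j$, let $c(j)$ be the output it reaches. Let $L_j$ be the set of hidden neurons on its path, including $j$ if it is hidden. At $h=h^-$, (6) gives $a_j=a_j^0$. There, the derivative of $\psi_-$ with respect to $a_j$ is
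$$G_j=\ell_-'(o_{c(j)})f'(a^*)^{|L_j|}>0,$$
independently of the fork weights.

For $j=j(b)$ and $j'=j'(b)$, set
$$w_{jb}=\frac{\lambda_b+\zeta_b}{G_j},\qquad w_{j'b}=-\frac{\lambda_b}{G_{j'}}.$$
Then $D_b^-=\zeta_b$. First take $\zeta=0$, and write $a_k^+$ for the activations at $h=h^+$. We have $D_b^+=\lambda_b(\rho_j-\rho_{j'})$, where
$$\rho_j(\lambda)=\frac{\ell_+'(a^+_{c(j)})}{\ell_-'(o_{c(j)})}\prod_{k\in L_j}\frac{f'(a_k^+)}{f'(a^*)}.$$
At $\lambda=0$, we get $\rho_j=1-1/P(o_{c(j)})\neq0$. If $c(j)\ne c(j')$, then $\rho_j(0)\ne\rho_{j'}(0)$, because $P$ is strictly increasing.

If $c(j)=c(j')$, the two paths coincide from their first meeting onward. The ratio $\rho_j/\rho_{j'}$ then involves only $L_j\setminus L_{j'}$ and $L_{j'}\setminus L_j$, which are not both empty. By (6), at $\lambda=0$ the derivative $\partial a_k^+/\partial\lambda_b$ is positive on the first set and negative on the second. Hence
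$$\frac{\partial}{\partial\lambda_b}\log\frac{\rho_j}{\rho_{j'}}\bigg|_{\lambda=0}$$
is a positive multiple of $f''(a^*)/f'(a^*)\ne0$.

Thus, for each $b$, the function $\rho_j-\rho_{j'}$ has a nonzero value or a nonzero gradient at $0$. Choose a direction outside finitely many hyperplanes, and take $\lambda\ne0$ small in that direction. Then every $D_b^+\ne0$. Finally, take each $\zeta_b$ with the sign of $D_b^+$, and small enough to preserve all these signs. This proves (7).

*Step 3: The two ends of the line.* For $u\in U$, let
$$m_u(s)=\frac{\partial h_{b(u)}}{\partial\beta_u}=\prod_{k\in\operatorname{chain}(u)}f'(a_k)>0.$$
A complete chain neuron has $a_k=\omega_ks+O(1)$, and the other chain neurons have bounded activation. By (1),
$$\log m_u(s)=-(\kappa_\pm r_u+o(1))|s|\qquad(s\to\pm\infty),$$
where $r_u$ is the sum of $\omega_k$ over the complete neurons of the chain of $u$. These sets of neurons differ for different $u$, so the $r_u$ are distinct. In particular, $m_v=o(m_u)$ at both ends whenever $r_v>r_u$.

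Write $b=b(u)$, $\partial_u=\partial/\partial\beta_u$, and $g=\partial\psi_y/\partial h_b$. Then $\partial_u\Psi_y=g\,m_u$ and
$$\partial_v\partial_u\Psi_y=m_u\Big[\partial_vg+g\sum_{k\in\operatorname{chain}(u)}\frac{f''(a_k)}{f'(a_k)}\,\partial_va_k\Big].$$
The bracket is bounded, because $f'$ and $f''/f'$ are bounded. For $v=u$ we have $\partial_ua_u=1$, while $\partial_ug$ and the other $\partial_ua_k$ contain the factor $f'(a_u)\to0$. Taking $y=\pm$ as $s\to\pm\infty$, and using the symmetry of the Hessian, we obtain
$$\begin{aligned}
\partial_u\Psi_\pm&=(D_b^\pm+o(1))\,m_u,\\
\partial_u^2\Psi_\pm&=(\mp\kappa_\pm D_b^\pm+o(1))\,m_u,\\
\partial_u\partial_v\Psi_\pm&=O(\min\{m_u,m_v\}).
\end{aligned} \tag{8}$$

Given $\alpha\neq0$, choose $u$ with the least $r_u$ subject to $\alpha_u\ne0$. By (8),
$$\pm\alpha\cdot\nabla\Psi_\pm=(\pm\alpha_uD_b^\pm+o(1))\,m_u.$$
By (7), this is eventually positive at one of the two ends.

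Given $Q$, choose $u$ with the least $r_u$ subject to $Q_{uu}>0$. A row of $Q$ with zero diagonal entry is zero. Hence (8) gives
$$\operatorname{tr}(Q\nabla^2\Psi_\pm)=(\mp\kappa_\pm Q_{uu}D_b^\pm+o(1))\,m_u,$$
which is also eventually positive at one end. □

For $\alpha\in\mathbb R^U$, let $\iota(\alpha)$ be the increment of the input weights that adds $\alpha_uA(x)$ to $a_u$ for every $u\in U$. Put $Z=\iota(\mathbb R^U)$. Increments in $Z$ have no effect on $H$.

**Lemma 6:** There are weights $\theta^*$, a nonempty finite set $\Gamma\subset H$, finitely many pairs $(z_i,y_i)\in\Gamma\times\{\pm\}$, and numbers $\mu_i,\nu_i>0$ such that, at $\theta^*$:

1) $F_c(z)\in J_c$ for all $z\in\Gamma$ and all $c$;
2) the space orthogonal to all $\nabla_\theta F_c(z)$, $z\in\Gamma$, is $Z$;
3) $\sum_i\mu_iy_i\nabla\Psi_{y_i}(z_i)=0$, and $\sum_i\nu_i\nabla^2\Psi_{y_i}(z_i)$ is positive definite.

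*Proof:* The sets $\{\|\alpha\|=1\}$ and $\{Q\succeq0:\operatorname{tr}Q=1\}$ are compact. Hence finitely many pairs $(z_i,y_i)$ suffice in Lemma 5, and the same pairs work for all $\theta$ near $\theta^0$.

Since $d\ge2$, the space $H$ has a basis of unit vectors $e_r$ with no zero coordinate. By Lemma 4, choose $\theta^*$ near $\theta^0$ and regular for each arc $\gamma_r(s)=se_r$, $|s|<1$. Take it close enough that $F_c\in J_c$ on the unit ball and at all $z_i$.

An affine function vanishing on these arcs is a multiple of $A$. A nonzero multiple involves every input, so it is available only to a complete neuron. Therefore $\bigcap_rZ_{\gamma_r}=Z$. Finitely many points of the arcs, together with the $z_i$, give a set $\Gamma$ satisfying 1) and 2).

The vectors $g_i=y_i\nabla\Psi_{y_i}(z_i)$ lie in no closed half-space bounded by a hyperplane through the origin, so they generate $\mathbb R^U$ as a cone. Writing $-\sum_ig_i$ as a nonnegative combination of them gives the $\mu_i>0$.

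Suppose the convex hull of the matrices $\nabla^2\Psi_{y_i}(z_i)$ missed the positive definite cone. Separation would give a nonzero $Q\succeq0$ with $\operatorname{tr}(Q\nabla^2\Psi_{y_i}(z_i))\le0$ for all $i$, contrary to the choice of the pairs. So some convex combination is positive definite. A small perturbation makes all its coefficients $\nu_i$ positive. □

*Remark 1:* It is convenient to give each pattern a positive *mass* that multiplies its terms in (2). Call a local minimum *nondegenerate* if its Hessian is positive definite. If all outputs lie in $J$ on all patterns, the implicit function theorem shows that a nondegenerate minimum persists under small changes of the masses and patterns. We can therefore make the masses rational, clear denominators, and replace masses by repetitions. The repeated patterns can then be perturbed independently. This yields an open set of ordinary environments with a nondegenerate minimum.

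*Proof of Theorem 2:* Give every output outside $S$ the target $+1$ on all patterns. Passing to $\mathcal N_S$, we may assume that $S=\{1,\dots,C\}$ is the set of all outputs. Apply Lemma 6. For $k=0,\dots,C$, say that a pattern has *type $k$* if its target is $+1$ exactly at the outputs $c\le k$.

*Step 1: Patterns on $H$.* For $z\in\Gamma$, put $P_c(z)=P(F_c(z;\theta^*))$, together with $P_0=1$ and $P_{C+1}=0$. These numbers strictly decrease in $c$. Place at $z$ one pattern of each type $k$, with mass $P_k(z)-P_{k+1}(z)$. The resulting cost is
$$E^0(\theta)=\sum_{z\in\Gamma}\sum_c\Big[P_c(z)\,\ell_+(F_c(z;\theta))+(1-P_c(z))\,\ell_-(F_c(z;\theta))\Big].$$
By (3), $P\ell_+'+(1-P)\ell_-'=0$ on $J$. Differentiating this identity gives
$$P\ell_+''+(1-P)\ell_-''=P'(\ell_-'-\ell_+')=:W>0.$$
Hence
$$\nabla_\theta E^0(\theta^*)=0,\qquad\nabla^2_\theta E^0(\theta^*)=\sum_{z,c}W(F_c(z))\,\nabla_\theta F_c(z)\nabla_\theta F_c(z)^{\top}. \tag{9}$$
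This Hessian is positive definite on $Z^\perp$, and $E^0$ is invariant under translations by $Z$.

*Step 2: Displaced patterns.* Put $\xi_i=\nu_i/\mu_i$ and $p_i=\mu_i^2/\nu_i$, so that $p_i\xi_i=\mu_i$ and $p_i\xi_i^2=\nu_i$. Fix a vector $n$ with $A(n)=1$.

Multiply all masses by a large number $M$. For each $i$, take mass $p_i$ from the pattern at $z_i$ of type $C$ if $y_i=+$, or of type $0$ if $y_i=-$. Move this mass to $z_i+\varepsilon y_i\xi_in$, where $\varepsilon>0$. For large $M$, all remaining masses are positive.

Use the coordinates $\theta=\theta^*+\varphi+\iota(\beta/\varepsilon)$, with $\varphi\in Z^\perp$ and $\beta\in\mathbb R^U$. The cost becomes $ME^0(\theta^*+\varphi)+R_\varepsilon(\varphi,\beta)$, where
$$R_\varepsilon=\sum_ip_i\Big[\Psi_{y_i}(z_i+\varepsilon y_i\xi_in;\ \theta^*+\varphi,\ y_i\xi_i\beta)-\Psi_{y_i}(z_i;\ \theta^*+\varphi,\ 0)\Big].$$
This expression is defined at $\varepsilon=0$ too, and is $C^2$ in $(\varepsilon,\varphi,\beta)$ near the origin. We have $R_0(\varphi,0)=0$. By part 3) of Lemma 6,
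$$\nabla_\beta R_0(0,0)=0,\qquad\nabla_\beta^2R_0(0,0)\succ0.$$

Thus the origin is a stationary point of $ME^0+R_0$. The $\varphi\varphi$ block of its Hessian is $M$ times a positive definite matrix. The $\beta\beta$ block is positive definite, and neither it nor the mixed block depends on $M$. By the Schur complement, the Hessian is positive definite for large $M$. Fix such an $M$. The implicit function theorem gives a nondegenerate minimum for all small $\varepsilon>0$, with $F_c\in J_c$ on every pattern. Fix such an $\varepsilon$.

*Step 3: Separation.* Move each pattern of type $k$ still on $H$ by $\tau(k-C/2)n$. Take $\tau>0$ so small that the minimum persists, the outputs stay in the intervals $J_c$, and $\tau C/2<\varepsilon\xi_i$ for all $i$. The target of every pattern at output $c$ is now the sign of
$$A(x)-\tau\Big(c-\frac{C+1}{2}\Big). \tag{10}$$
The environment is therefore separable, and remains so under small perturbations. Remark 1 removes the masses and proves part 1). Since $F_c\in J_c$ on every pattern, the minimum has positive value and part 2) holds.

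*Step 4: The infimum.* Suppose every output descends from a complete neuron. Give weight $1$ to the input connections of complete neurons and to all connections leaving hidden neurons. Give weight $0$ to the other connections. Each $F_c$ is then a strictly increasing function of $A(x)$, and a suitable output bias gives it the sign of (10).

Suppose instead that $C=1$ and every input reaches the output. Then (10) is $A(x)$. Use zero biases and weight $1$ on the connections leaving hidden neurons. Give one connection leaving input $i$ the weight $sv_i$, and the others weight $0$. On the patterns,
$$F_1=s\sum_ig_iv_ix_i+O(s^2),$$
with constants $g_i>0$. With $v_i=1/g_i$ and small $s>0$, its sign is that of $A$.

In both cases, scaling the output weights and biases sends $E_S$ to zero. The costs of the outputs outside $S$ tend to zero as their biases grow. This proves part 3). □

*Proof of Theorem 1:* Lemma 2 gives 1) ⇒ 2). The path in 2) stays in the sublevel component where it starts, so 2) ⇒ 3).

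Suppose $S$ is blocked, and take the environment and minimum of Theorem 2, with value $E^*>0$. There are a closed ball around this minimum, in the weights of $\mathcal N_S$, and an $\eta>0$ such that $E_S\ge E^*$ in the ball and $E_S\ge E^*+\eta$ on its boundary. Choose the biases of the other outputs so large that their total cost is below $\eta$. On the component of $\{E<E^*+\eta\}$ containing this point, the weights of $\mathcal N_S$ stay in the ball. That component is a bad valley, so 3) ⇒ 1). For a threshold cost, the other outputs can be given cost zero. The point is then a local minimum with $E>0$, so 4) ⇒ 1).

Now assume UP, and consider a local minimum for a threshold cost. By Lemma 1, $E_{c_1}=0$, so all margins of $c_1$ are positive. Multiply the weights and bias of $c_1$ by a number slightly above $1$. The value of $E$ is unchanged, so the new point is still a local minimum. Near it, $E_{c_1}$ vanishes identically, and so it is a local minimum of $E_{S_2}$. Repeating the argument for $c_2,\dots,c_C$ gives $E=0$. Thus 1) ⇒ 4).

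For an asymptotic cost, $E_c$ never vanishes. The last assertion follows by applying Lemma 1 and Theorem 2 to the set of all outputs. □

*Proof of Corollary 1:* Only 3) ⇒ 1) needs a new argument. If UP fails, some singleton $\{c\}$ is blocked, because no neuron reaches two outputs. Take the patterns constructed for $S=\{c\}$, which are separated by $A$. Assign the positive ones to class $c$ and the negative ones to another class $c'$.

Choose a linear function $A'$, not proportional to $A$, with $|A'|<|A|$ on these patterns. Take a sphere about the origin that encloses them. Give each remaining class its own point on this sphere, inside the open cone $\{|A|<A'\}$. Class $c$ is separated from the rest by $A-A'$, and class $c'$ by $-A-A'$. Each new point is separated from the rest by a plane close to its tangent plane.

Repeat the original patterns sufficiently often. Then $E_c$ is positive on the ball used in the preceding proof, and its minimum on the boundary exceeds its value at the center. The remaining terms of $E$ depend on separate weights. Starting those weights with cost close enough to its infimum gives a bad valley as before. □

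*Proof of Theorem 3:* Shorten the arcs so that they are bounded. By analyticity, their affine span does not change. By Lemma 4, choose $\theta^*$ regular for all of them and close to the point whose only possibly nonzero parameter is an output bias in $J$. Then the output $F$ lies in $J$ on the arcs.

No nonzero affine function vanishes on all the arcs, so the intersection of their spaces $Z_\gamma$ is $\{0\}$. The gradients $\nabla_\theta F(z;\theta^*)$ at finitely many points $z$ of the arcs therefore span the weight space. At each such point, place a positive pattern of mass $P(F(z;\theta^*))$ and a negative pattern of mass $1-P(F(z;\theta^*))$. By (9), $\theta^*$ is a nondegenerate minimum, and its value is positive. Move the positive patterns slightly into $X_+$ and the negative ones slightly into $X_-$, and apply Remark 1. □
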